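# The Query Complexity of Model Provenance Sets for Every Known Candidate Pool

Claude

*Autonomous unpublished manuscript*

## Abstract

A provenance audit should name the sources of a black-box model without naming innocent models. Similarity cannot guarantee this, because a sibling may be closer to the target than its parents, and a developer may combine sources so as to hide them. We study this problem for an arbitrary pool of $M$ candidates whose finite-valued traces have a known joint law. Non-sources are assumed conditionally independent of the target given the sources and an observed context. The derivation is otherwise unrestricted. An audit must include each innocent candidate with probability at most $\beta$. It must also return a set from which the target's scores on a finite family of tests can be reproduced within $\varepsilon$.

We show that one quantity governs this task: the *laundering rate* $\gamma(\varepsilon)$, a minimax conditional mutual information. Up to a slack in $\varepsilon$ and the cost of estimating the scores, the optimal number of queries is $\log(1/\beta)/\gamma(\varepsilon)$. For targets with any number of sources and a fixed target alphabet, accuracy and confidence, this holds within a constant factor once $\beta$ is polynomially small in $M$. The leading constant is one when $\log(1/\beta)\gg\log M$. The auditor never learns the derivation, which can have exponentially many parameters. Given a resampling oracle for the pool, we also show that polynomially many queries suffice for such targets only if polynomial time does, at a constant-factor loss in $\varepsilon$.

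## 1 Introduction

Released language models are routinely fine-tuned, merged and distilled, so a deployed model can have several sources and many close relatives. An auditor needs to identify the sources, and an accused developer needs a bound on the chance of a false accusation.

Most provenance methods compare a target with one candidate at a time. Qiu et al. (2026) posed the set-valued problem of returning a small set that covers all true provenance models with prescribed probability. Their Model Provenance Set (MPS) repeatedly selects the candidate that is significantly closest to the target. Its analysis identifies the true provenance models with the closest ones. That identification can fail: sibling fine-tunes are often closer to a child than its parent is (Wu et al., 2026). This leaves a basic question. *For a given pool, when can provenance be proved against every way of deriving the target, and how many queries does it take?*

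We answer this question for pools with a known trace distribution, defining sources by conditional independence. An obvious obstacle to auditing is a *laundering* derivation, which achieves scores that require certain candidates while revealing little about any one of them. We prove that, in the regimes stated below, this is the only obstacle apart from estimating the scores. The difficulty is that the derivation is unknown and too large to learn. Our auditor instead builds a surrogate derivation with the same scores as the target. The surrogate's dependence on each candidate is bounded by the valid statistical evidence collected against that candidate.

Our contributions are as follows.

1. We construct an auditor that returns valid evidence against each candidate together with such a surrogate. Its overhead is logarithmic in the number of candidates and tests, with no dependence on alphabet sizes (Theorem 3.1).
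2. We bound the query complexity of every known pool from above and below by its laundering rate (Theorem 3.2). The bounds match to leading order at small false-inclusion levels, up to a slack in accuracy and the cost of estimating the scores.
3. For targets with any number of sources, we give a polynomial-time auditor that uses a resampling oracle. It succeeds whenever any auditor with polynomially many queries does, at four times the tolerance (Theorem 3.4 and Corollary 3.5).
4. For conditionally independent candidates with a near-Dirichlet mixing law, we show that $O(k^2\log M/\varepsilon^2)$ queries suffice against $k$ sources, at fixed confidence and with polynomially many tests. Another pool with the same pairwise statistics as one of these needs exponentially many queries in $k$ (Section 4).

## 2 Problem Formulation

We first fix the model and the objective. Related work is reviewed in Appendix A, and Appendix B compares our objective with that of MPS.

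**Provenance relationship.** Let $f_1,\dots,f_M$ be the candidates and $g$ the target. On a random prompt, let $X_i$ be the trace of $f_i$, such as its next token, and let $Y$ be the trace of $g$. Let $X_0$ be any context that a developer may use freely, such as features of the prompt.

The vector $X=(X_0,X_1,\dots,X_M)$ has an arbitrary law $P$ with finite support, and $Y$ takes $q\ge2$ values. The auditor knows $P$. This is an idealization of the fact that the candidates are public, and we count only queries to the target.

A *rule* is a Markov kernel $F(y\mid x)$, and $PF$ denotes the resulting law of $(X,Y)$. With independent prompts, any fixed target produces independent draws from $PF$ for some rule $F$. For $S\subseteq[M]$, let $\mathcal F(S)$ be the set of rules that depend on $x$ only through $(x_0,x_S)$.

The pool may have a documented lineage, given as a partial order. Let $C_i$ consist of $i$ and its descendants. If no lineage is documented, then $C_i=\{i\}$.

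**Definition 2.1 (True provenance set).** The target has *source set* $S$ if $F\in\mathcal F(S)$. Its true provenance set consists of the sources and their ancestors:
$$\mathcal M^*(S)=\{i: C_i\cap S\ne\emptyset\}.$$

This definition places no restriction on how the sources are combined. It does assume that any common cause linking the target to a non-source is accounted for by $(X_0,X_S)$.

**Similarity and benchmark scores.** Fix a nonempty finite family $\mathcal U$ of *tests* $u(x,y)\in[0,1]$, and write $u(F)=\mathbb E_{PF}\,u$. The family may contain any fingerprint similarity between $y$ and $x_i$, and any benchmark score computed from $(x,y)$. Define
$$d(F,T)=\min_{G\in\mathcal F(T)}\ \max_{u\in\mathcal U}|u(F)-u(G)|.$$
Thus $d(F,T)\le\varepsilon$ means that some model derived from $T$ alone reproduces every score of the target within $\varepsilon$.

**Objective.** An auditor observes $N$ independent draws from $PF$ and returns $\hat{\mathcal M}\subseteq[M]$. Fix $1\le k\le M$, $\varepsilon,\beta\in(0,1)$ and $\alpha\in(0,1/2]$.

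**Definition 2.2 (Valid auditor).** An auditor is $(\varepsilon,\alpha,\beta)$-*valid for $k$ sources* if it has both properties below.

- *Soundness.* For every $S$, every $F\in\mathcal F(S)$ and every $i\notin\mathcal M^*(S)$, we have $\Pr(i\in\hat{\mathcal M})\le\beta$.
- *Coverage.* For every $F\in\mathcal F(S)$ with $|S|\le k$, we have $\Pr(d(F,\hat{\mathcal M})\le\varepsilon)\ge1-\alpha$.

Let $N^*$ be the least $N$ for which a valid auditor exists. The case $k=M$ covers all targets.

**Remark 2.3.** A sound auditor cannot include every source of every target. If a target consults a descendant-free candidate on only a fraction $\delta$ of prompts, that candidate is included with probability at most $\beta+N\delta$.

Coverage does give exact recovery when every source is needed, meaning that $d(F,\mathcal M^*\setminus\{j\})>\varepsilon$ for all $j\in S$. In that case $S\subseteq\hat{\mathcal M}\subseteq\mathcal M^*$ with probability at least $1-\alpha-M\beta$. Adding the documented ancestors of $\hat{\mathcal M}$ then gives exactly $\mathcal M^*$.

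**Laundering rate.** Let $D_s(\mu\|\nu)=\frac1{s-1}\log\sum\mu^s\nu^{1-s}$ be the Rényi divergence, with $D_1$ the Kullback–Leibler divergence. Logarithms are natural. The *exposure* of a group $A\subseteq[M]$ under $F$ is
$$J_s(A,F)=\min_{G\in\mathcal F([M]\setminus A)}D_s(PF\|PG).$$
In particular, $J_1(A,F)=I(X_A;Y\mid X_0,X_{[M]\setminus A})$.

**Definition 2.4 (Laundering rate).** Set
$$\gamma_s(\varepsilon)=\inf\Big\{\max_{i\notin T}J_s(C_i,F)\ :\ T\subsetneq[M],\ F\in\bigcup_{|S|\le k}\mathcal F(S),\ d(F,T)>\varepsilon\Big\},$$
and write $\gamma=\gamma_1$. We use the conventions $\inf\emptyset=\infty$, $1/\infty=0$ and $1/0=\infty$.

To interpret $\gamma$, suppose that a developer admits to using $T$ but wants scores that $T$ cannot explain. Then some undeclared candidate must be exposed at rate at least $\gamma(\varepsilon)$ per query.

## 3 Methodology

An auditor who knew $F$ could test each candidate by a likelihood ratio. We replace $F$ with a sequence of forecasts, chosen so that the target's answers cannot systematically contradict either their scores or their predicted evidence.

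### 3.1 The design of the test statistics

Let $\Pi_Ah=\mathbb E[h(X)\mid X_0,X_{[M]\setminus A}]$. For functions of $(x,y)$, apply $\Pi_A$ separately for each $y$. Fix $s\in(0,1)$ and put $\rho=(1-s)/s$. For a strictly positive rule $H$, define the evidence factor
$$e_A^H(x,y)=\frac{H(y\mid x)^s}{(\Pi_AH^s)(y\mid x)}.$$

Fix a family $\mathcal A$ of groups, with weights $w_A>0$ that sum to one. Put $\lambda=\sqrt{8\log(12|\mathcal U|/\alpha)/N}$. We check the forecasts with three kinds of *monitor*. Each monitor $j$ has a potential $b_j$, a multiplier $\phi_j^H$ and an initial capital $K_j$.

| Monitor $j$ | Potential $b_j(H)$ | Multiplier $\phi_j^H(x,y)$ | Initial $K_j$ |
|---|---|---|---|
| Group $A\in\mathcal A$ | $\mathbb E_P\sum_y(\Pi_AH^s)^{1/s}$ | $(e_A^H)^{-\rho}/b_A(H)$ | $w_A/3$ |
| Test $u$, sign $\sigma=\pm1$ | $\mathbb E_{PH}\exp(\sigma\lambda u)$ | $\exp(\sigma\lambda u)/b_{u,\sigma}(H)$ | $1/(6\lvert\mathcal U\rvert)$ |
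| Barrier $0$ | $\exp\big(\frac1q\mathbb E_P\sum_y\log H\big)$ | $1/(qH)$ | $1/3$ |

A group monitor gains when less evidence arrives than the forecast predicts. A test monitor gains when a score is mispredicted. The barrier keeps the forecasts positive.

### 3.2 Sequential forecast-and-test algorithm

**Algorithm 1 (Forecast and test).** The inputs are $N$, $\alpha$, $s$, the weighted groups, and a set $R\subseteq[M]$ of possible sources. Set $E_A=1$ for all $A\in\mathcal A$. For $t=1,\dots,N$:

1. Let $H_t$ maximize $\sum_jK_j\log b_j(H)$ over strictly positive $H\in\mathcal F(R)$.
2. Observe $(X^{(t)},Y^{(t)})$.
3. Multiply each $K_j$ by $\phi_j^{H_t}(X^{(t)},Y^{(t)})$ and each $E_A$ by $e_A^{H_t}(X^{(t)},Y^{(t)})$.

Return the evidence values $(E_A)_{A\in\mathcal A}$ and the surrogate $\hat F=\frac1N\sum_tH_t$.

**Theorem 3.1 (Evidence or reconstruction).** For every known law $P$, Algorithm 1 has the following properties.

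(a) If $F\in\mathcal F([M]\setminus A)$, then $\mathbb E[E_A]=1$.

(b) If $F\in\mathcal F(R)$, then with probability at least $1-\alpha$,
$$\max_{u\in\mathcal U}|u(\hat F)-u(F)|\le\sqrt{\frac{2\log(12|\mathcal U|/\alpha)}N},\tag{1}$$
and, simultaneously for all $A\in\mathcal A$,
$$N\,J_s(A,\hat F)\le\frac{\log E_A}{s}+\frac1{1-s}\log\frac6{\alpha w_A}.\tag{2}$$

With $R=[M]$, part (b) holds for every target. Each group either has substantial valid evidence against it or is almost unused by the surrogate, and one surrogate serves all groups at once. The surrogate need not be close to $F$ in total variation, which is why the size of $F$ does not enter. The proof is in Appendix C.1.

### 3.3 Query complexity

**Theorem 3.2 (Query complexity of a pool).** Fix any known law $P$, lineage and tests, and let $0<\tau<\varepsilon/2$. Put
$$L=\log\frac1\beta,\qquad \ell=\log\frac{6M\binom Mk}{\alpha},\qquad N_0=\frac2{\tau^2}\log\frac{12|\mathcal U|}\alpha.$$

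(a) For all $\frac12\le s<1<s'$,
$$\frac{L-\frac{s'}{s'-1}\log(2M)}{\gamma_{s'}(\varepsilon)}\ \le\ N^*\ \le\ 1+\max\Big\{N_0,\ \frac{L/s+\ell/(1-s)}{\gamma_s(\varepsilon-\tau)}\Big\}.$$

(b) If $\zeta=\sqrt{\ell\log(eq/\tau)/L}$ is at most $1/4$, then
$$\frac{(1-3\zeta)L}{\gamma(\varepsilon+\tau)}\ \le\ N^*\ \le\ 1+\max\Big\{N_0,\ \frac{(1+8\zeta)L}{\gamma(\varepsilon-2\tau)}\Big\}.$$

(c) If $L\ge3\ell$, then
$$\frac{\tau}{6q}\cdot\frac{L}{\gamma(\varepsilon+\tau)}\ \le\ N^*\ \le\ 1+\max\Big\{N_0,\ 6\sqrt{\frac q\tau}\cdot\frac{L}{\gamma(\varepsilon-2\tau)}\Big\}.$$

For unrestricted targets we have $\ell=\log(6M/\alpha)$, so part (c) applies as soon as $\beta\le(\alpha/6M)^3$. The lower bounds hold even for an auditor who is told $F$ in advance and only has to prove its case soundly. Hence, in the regime of part (b), ignorance of the derivation costs nothing to leading order in the worst case, apart from $N_0$ and the slack.

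For $k<M$, the upper bound contains the extra term $\log\binom Mk$. A term of this order is necessary in general.

**Proposition 3.3.** For all $k<M$, there is a pool with $q=2$ and one test such that $\gamma(\varepsilon)\ge2\varepsilon^2$ for all $\varepsilon$, and yet
$$N^*\ge\log_2\tbinom{M-1}k-2\log_2(8M)$$
whenever $\varepsilon<1/4$ and $\beta\le1/(4M)$.

The proofs are in Appendices C.2 and C.3.

### 3.4 A polynomial-time auditor

Step 1 of Algorithm 1 is a concave program, but its dimension can be exponential in $M$. We can avoid it at a polynomial cost in queries. Suppose that we can evaluate the tests and can resample $X_{C_i}$ from its conditional law given the other coordinates.

For $T\subseteq[M]$, a *$T$-step* picks $i\in[M]$ uniformly. It resamples $X_{C_i}$ if $i\notin T$ and does nothing otherwise.

**Algorithm 2 (Resample and test).** The inputs are a number $\underline\gamma\in(0,\log q]$ and the parameters $\varepsilon,\alpha,\beta$. Put
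$$\bar m=\Big\lfloor\frac{M\log q}{\underline\gamma}\Big\rfloor+1,\qquad n=\Big\lceil\frac{32\bar m^2}{\varepsilon^2}\log\frac{2M^2\bar m|\mathcal U|}{\min(\alpha,\beta)}\Big\rceil.$$
Start from $T=\emptyset$. While $T\ne[M]$:

1. Draw $n$ fresh pairs $(X,Y)$.
2. For each pair, each $i\notin T$ and each $0\le m<\bar m$, generate $Z$ by running $m$ $T$-steps from $X$. Generate $Z'$ by first resampling $X_{C_i}$ and then running $m$ $T$-steps.
3. For each $(i,u,m)$, average $u(Z,Y)-u(Z',Y)$ over the $n$ pairs.
4. If some average exceeds $\varepsilon/(4\bar m)$ in absolute value, add its index $i$ to $T$. Otherwise stop.

Return $\hat{\mathcal M}=T$.

**Theorem 3.4 (Efficient auditing).** Let $k=M$ and $\underline\gamma\le\gamma(\varepsilon/2)$. Then Algorithm 2 is $(\varepsilon,\alpha,\beta)$-valid and uses at most $Mn$ queries. Its time and number of oracle calls are polynomial in $M$, $|\mathcal U|$, $\log q$, $1/\varepsilon$, $1/\underline\gamma$ and $\log(1/(\alpha\beta))$.

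No mixing assumption is made on the resampling chain.

**Corollary 3.5.** Let $k=M$. Suppose that some auditor, with unlimited computation and $N\ge1$ queries, is $(\varepsilon/4,\,1/2,\,(2M)^{-3})$-valid. Then Algorithm 2 with $\underline\gamma=\varepsilon/(12qN)$ is $(\varepsilon,\alpha,\beta)$-valid. It runs in time polynomial in $N$, $M$, $q$, $|\mathcal U|$, $1/\varepsilon$ and $\log(1/(\alpha\beta))$.

Both results are proved in Appendix C.4.

## 4 Applications to Independently Trained Pools

We now consider pools with no context and no lineage. Each prompt has a hidden answer distribution $W$ on a finite vocabulary. Given $W$, the traces $X_1,\dots,X_M$ are independent draws from $W$. Such a pool is exchangeable, and it contains no planted watermark.

### 4.1 Pools with smoothly varying prompts

**Theorem 4.1.** Suppose that $W$ has a density with respect to a Dirichlet law of total mass $a$, and that the supremum of this density is at most $B$ times its infimum. Run Algorithm 1 with $s=1/2$, $R=[M]$, level $\alpha/2$, and all nonempty groups with weights $w_A=1/\big(M\binom M{|A|}\big)$. Return $\hat{\mathcal M}=\{i:E_{\{i\}}\ge1/\beta\}$.

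This auditor is $(\varepsilon,\alpha,\beta)$-valid for every $k$ such that
$$N\ge\frac1{\varepsilon^2}\max\Big\{208\,B\Big(1+\frac ka\Big)k\log\frac{12M}{\alpha\beta},\ \ 8\log\frac{24|\mathcal U|}\alpha\Big\}.$$

The auditor is not told $k$, and the vocabulary size does not enter except through $a$ and $B$.

### 4.2 Pairwise statistics do not determine the cost

Take binary traces and write $W$ for the probability of the answer $1$. Use the single test
$$u(x,y)=\Pr(\text{a further independent candidate answers }y\mid X=x).$$

**Proposition 4.2.** Let $\varepsilon\le1/14$ and $\beta\le1/(4M)$.

(a) If $W$ is uniform on $[0,1]$, then $N^*\ge\dfrac{k^2}{66\,\varepsilon^2}\log\dfrac1{16k^2\beta}$.

(b) If $W$ is uniform on $\{p,1-p\}$ with $p(1-p)=1/6$, and $k$ is odd, then $N^*\ge\dfrac34\Big(\dfrac32\Big)^{(k-1)/2}\log\dfrac1{16k^2\beta}$.

For the first pool, take $\beta=\alpha/M$, $\alpha\le1/4$ and $M\ge64k^3$. Theorem 4.1 and part (a) then give
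$$N^*=\Theta\big(k^2\varepsilon^{-2}\log(M/\alpha)\big).$$
In both pools $W$ has mean $1/2$ and variance $1/12$, so every pair of candidates has the same joint law in the two pools. Nevertheless, the cost is quadratic in $k$ for one and at least exponential for the other. The proofs are in Appendices C.5 and C.6.

## 5 Conclusion

For a pool with a known trace law, the cost of a sound provenance set is governed by the derivation that gains unexplained scores with the least exposure. An auditor can match this barrier without learning the derivation.

The results have four limits. Soundness relies on knowledge of $P$ and on the conditional independence in Definition 2.1. Coverage is relative to the chosen tests. The matching bounds of Theorem 3.2 require a small false-inclusion level. Finally, the query-optimal auditor is not efficient, and the efficient one is not query-optimal. We report no experiments.

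## Impact Statement

The guarantees can support attribution only when their assumptions hold. In particular, shared training data that is not captured by the context can make an independent model appear derived.

## A Related Work

**Provenance and tracing.** Nikolic et al. (2025) test next-token agreement against control models, and Zhu et al. (2025) test whether two models were trained independently.

With designed fingerprints, Tardos (2008) catches one of $k$ colluders using the optimal order $k^2\log M$ of positions. Dwork et al. (2015) extend tracing to naturally random data. Moulin (2008) obtains asymptotic capacities for unknown collusion channels by the method of types, for both the detect-one and detect-all criteria. The $k^2$ rate and the style of the lower bound in Proposition 4.2 come from this literature. Our main results instead concern an arbitrary dependent pool that the auditor did not design, at finite sample sizes, with a set that must explain the target.

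**Conditional independence testing.** Assuming that $P$ is known is the model-X setting of Candès et al. (2018). Sequential tests in this setting were developed by Shaer et al. and by Grünwald, Henzi and Lardy.

The form of our evidence factors, and hence Theorem 3.1(a), is due to the latter authors. They also show that a tester who knows $F$ gains evidence at the rate of the conditional mutual information. For unknown $F$, their guarantee subtracts the Kullback–Leibler error of an estimator of $F$. Theorem 3.1(b) needs no such estimator, because it compares the evidence with a surrogate.

**Forecasting against tests.** Choosing forecasts so that a collection of monitors cannot gain is defensive forecasting (Vovk et al., 2005), a relative of approachability (Blackwell, 1956). Matching a family of tests in place of the truth is outcome indistinguishability (Dwork et al., 2021).

The closest use of a surrogate that we know is in hypothesis selection. There, Bousquet et al. (2019) find one distribution whose distances to all hypotheses are nearly dominated by the true distances, and Kale et al. do so with multiplicative weights. We dominate divergences to composite nulls by the realized evidence. The potential $b_A$ is a conditional form of the function introduced by Gallager (1965).

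## B Connection to the Model Provenance Set

The set-valued problem and the idea of selecting sources sequentially come from Qiu et al. (2026). Their coverage proof takes $\mathcal M^*$ to be the set of minimizers of expected distance. Their recovery theorem assumes that all sources are closer to the target than all non-sources.

A small example shows why we use a different definition. Let $X_1,X_2,X_3$ be independent fair bits. Let $X_4$ and $Y$ each equal the majority of these bits, independently flipped with probability $0.1$. The target agrees with its sibling $f_4$ with probability $0.82$, and with each source with probability $0.7$. So the closest candidate is the only innocent one. Since $F\in\mathcal F(\{1,2,3\})$, a sound auditor includes $f_4$ with probability at most $\beta$.

Any bounded MPS similarity score on finite traces can be placed in $\mathcal U$. The returned set must then explain the target's similarity to every candidate, including its siblings.

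## C Proofs

We use the additivity of Rényi divergence over independent samples and its data-processing inequality (van Erven and Harremoës, 2014). We also use two facts that are immediate from the definition of $d$. First, $d(F,T)$ is nonincreasing in $T$. Second, $|d(F,T)-d(F',T)|\le\max_u|u(F)-u(F')|$.

### C.1 Proof of Theorem 3.1

**Part (a).** If $F\in\mathcal F([M]\setminus A)$, then $F$ can be moved outside $\Pi_A$. For every positive $H$,
$$\mathbb E_{PF}\,e_A^H=\mathbb E_P\sum_yF\,\frac{\Pi_AH^s}{\Pi_AH^s}=1.$$
Since $H_t$ depends only on earlier rounds, $E_A$ is a product of factors with conditional mean one.

**Part (b), step 1: the multipliers are gradients.** Treat the entries $H(y\mid x)$ as free positive variables. For every monitor,
$$\frac{\partial\log b_j(H)}{\partial H(y\mid x)}=P(x)\,\phi_j^H(x,y),\qquad \mathbb E_{PH}\,\phi_j^H=1.\tag{3}$$
This is immediate for the test monitors and the barrier.

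For a group $A$, put $h=\Pi_AH^s$. Fix $y$ and a set $\Omega$ of traces on which all coordinates outside $A$ are fixed. Their contribution to $b_A$ is $P(\Omega)h^{1/s}$, where $h=\sum_{x\in\Omega}P(x)H(y\mid x)^s/P(\Omega)$. The derivative of this contribution in $H(y\mid x)$ is
$$P(x)\,h^{\rho}H^{s-1}=P(x)\,(e_A^H)^{-\rho}.$$
Also, $\mathbb E_{PH}(e_A^H)^{-\rho}=\mathbb E_P\sum_yh^\rho H^s=\mathbb E_P\sum_yh^{1+\rho}=b_A(H)$. This proves (3).

**Step 2: the total capital is a martingale.** Power means of order $s<1$ are concave, so $b_A$ and $\log b_A$ are concave. The functions $\log b_{u,\sigma}$ are also concave. All of these are bounded above on the set of rules.

The function $\log b_0$ is strictly concave and tends to $-\infty$ as any entry of $H$ tends to zero. All capitals stay positive. Therefore $H_t$ exists, is unique, and lies in the relative interior of $\mathcal F(R)$.

Since $F\in\mathcal F(R)$, the derivative of the objective at $H_t$ in the direction $F-H_t$ is zero. By (3), this says
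$$\sum_jK_j\,\mathbb E_{PF}\,\phi_j^{H_t}=\sum_jK_j.$$
So $\sum_jK_j$ is a nonnegative martingale, and it starts at one. By Markov's inequality, with probability at least $1-\alpha/2$, every final capital is at most $2/\alpha$. We work on this event.

**Step 3: the scores match.** Let $\bar u$ be the sample mean of $u$, and let $\ell_0=\log(12|\mathcal U|/\alpha)$. Hoeffding's lemma gives $\log b_{u,\sigma}(H)\le\sigma\lambda u(H)+\lambda^2/8$. The bound on $K_{u,\sigma}$ therefore implies
$$\sigma\big(\bar u-u(\hat F)\big)\le\frac\lambda8+\frac{\ell_0}{\lambda N}=\sqrt{\frac{\ell_0}{2N}}.$$
By Hoeffding's inequality, $|\bar u-u(F)|\le\sqrt{\ell_0/(2N)}$ for all $u$, except with probability $\alpha/6$. Together these give (1).

**Step 4: evidence bounds exposure.** The final capital of group $A$ is $\frac{w_A}3E_A^{-\rho}\big/\prod_tb_A(H_t)$. By the concavity of $\log b_A$,
$$-N\log b_A(\hat F)\le-\sum_t\log b_A(H_t)\le\rho\log E_A+\log\frac6{\alpha w_A}.\tag{4}$$

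Now put $h=\Pi_A\hat F^s$ and $z=\sum_yh^{1/s}$. Jensen's inequality gives $z\le\sum_y\Pi_A\hat F=1$. The rule $G=h^{1/s}/z$ belongs to $\mathcal F([M]\setminus A)$, so
$$e^{-(1-s)J_s(A,\hat F)}\ge\mathbb E_P\sum_y\hat F^sG^{1-s}=\mathbb E_P\sum_yh^{1/s}z^{s-1}=\mathbb E_P\,z^s\ge\mathbb E_P\,z=b_A(\hat F).$$
Substituting this into (4) and dividing by $1-s$ gives (2). ∎

### C.2 Proof of Theorem 3.2

**Upper bound in (a).** For each $R$ of size $k$, run Algorithm 1 on the same data, with groups $C_1,\dots,C_M$ of weight $1/M$. Let $\bar E_i$ be the average of $E_{C_i}$ over these runs. Return $\hat{\mathcal M}=\{i:\bar E_i\ge1/\beta\}$.

If $i\notin\mathcal M^*(S)$, then $F\in\mathcal F([M]\setminus C_i)$. Soundness follows from Theorem 3.1(a) and Markov's inequality.

For coverage, consider a run with $R\supseteq S$, and let $N$ be at least the maximum in the stated bound. For $i\notin\hat{\mathcal M}$, this run has $E_{C_i}<\binom Mk/\beta$. On the event of Theorem 3.1(b), using $1/s\le1/(1-s)$,
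$$N\,J_s(C_i,\hat F)<\frac Ls+\frac\ell{1-s}\le N\gamma_s(\varepsilon-\tau)\qquad\text{for all }i\notin\hat{\mathcal M}.$$
Since $\hat F\in\mathcal F(R)$, Definition 2.4 forces $d(\hat F,\hat{\mathcal M})\le\varepsilon-\tau$. By (1) and $N\ge N_0$, we get $d(F,\hat{\mathcal M})\le\varepsilon$.

**Lower bound in (a).** Take any pair $(F,T)$ allowed in the definition of $\gamma_{s'}(\varepsilon)$. Under $F$, coverage implies $\hat{\mathcal M}\not\subseteq T$ with probability at least $1/2$. So some $i\notin T$ is included with probability at least $1/(2M)$.

Under any $G\in\mathcal F([M]\setminus C_i)$, this $i$ is included with probability at most $\beta$. Hölder's inequality gives
$$\frac1{2M}\le\Big(\beta\,e^{ND_{s'}(PF\|PG)}\Big)^{(s'-1)/s'}.$$
Hence $N\,J_{s'}(C_i,F)\ge L-\frac{s'}{s'-1}\log(2M)$. Taking the infimum over $(F,T)$ proves the bound.

The remaining parts need a comparison between Rényi orders.

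**Lemma C.1.** For $0<s\le1\le s'$, $\varepsilon>0$ and $\tau\in(0,1)$,
$$\gamma_{s'}(\varepsilon)\le\frac{s'}s\Big(\frac q\tau\Big)^{s'-s}\gamma_s(\varepsilon+\tau).$$

*Proof.* For a rule $F$, put $F^\circ=(1-\tau)F+\tau/q$. This operation preserves every $\mathcal F(S)$ and changes each score by at most $\tau$. So $d(F,T)>\varepsilon+\tau$ implies $d(F^\circ,T)>\varepsilon$. It therefore suffices to show, for all rules $F$ and $G$, that
$$D_{s'}(PF^\circ\|PG^\circ)\le\frac{s'}s\Big(\frac q\tau\Big)^{s'-s}D_s(PF\|PG).$$

Define $\psi_r$ by $\psi_r(1)=\psi_r'(1)=0$ and $\psi_r''(z)=z^{r-2}$. Put $\Delta_r=\mathbb E_{PG^\circ}\psi_r(F^\circ/G^\circ)$. For the smoothed pair, $D_1=\Delta_1$, and for $r\ne1$,
$$D_r=\frac{\log(1+r(r-1)\Delta_r)}{r-1}.$$
Consequently $D_{s'}\le s'\Delta_{s'}$ and $D_s\ge s\Delta_s$.

Since $F^\circ/G^\circ\le q/\tau$, comparing second derivatives gives $\Delta_{s'}\le(q/\tau)^{s'-s}\Delta_s$. Finally, data processing gives $D_s(PF^\circ\|PG^\circ)\le D_s(PF\|PG)$. ∎

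**Part (b).** Put $r=\zeta/\log(eq/\tau)$. Then $r\le\zeta$, $\ell/r=\zeta L$ and $(q/\tau)^r=e^{\zeta-r}$.

With $s'=1+r$, the numerator of the lower bound in (a) is at least $(1-2\zeta)L$. Lemma C.1 gives $\gamma_{s'}(\varepsilon)\le e^\zeta\gamma(\varepsilon+\tau)$. The lower bound follows from $(1-2\zeta)e^{-\zeta}\ge1-3\zeta$.

With $s=1-r$, the numerator of the upper bound is $(1/s+\zeta)L$. Lemma C.1 gives $\gamma(\varepsilon-2\tau)\le s^{-1}e^\zeta\gamma_s(\varepsilon-\tau)$. The resulting factor is at most $(1+\zeta)e^\zeta/(1-\zeta)^2$. This function is convex, equals $1$ at $\zeta=0$, and is below $3$ at $\zeta=1/4$. So it is at most $1+8\zeta$.

**Part (c).** Take $s'=2$ and $s=1/2$. The two numerators in (a) are at least $L/3$ and at most $3L$, respectively. Lemma C.1 gives
$$\gamma_2(\varepsilon)\le\frac{2q}\tau\,\gamma(\varepsilon+\tau),\qquad\gamma(\varepsilon-2\tau)\le2\sqrt{q/\tau}\;\gamma_{1/2}(\varepsilon-\tau).$$
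Substituting these into (a) completes the proof. ∎

### C.3 Proof of Proposition 3.3

Let $W$ be a uniform sign. Independently for each $k$-set $R$, draw a sign $\eta_R$ with mean $1/2$. Then draw signs $(z_{i,R})_{i\in R}$ uniformly subject to their product being $\pi_R=W\eta_R$. Put $X_i=(z_{i,R})_{R\ni i}$, with no context or lineage. Let $Y$ be a sign, and use the test $u(x,y)=\Pr(W=y\mid X=x)$. Constant rules have score $1/2$.

**The rate.** Let $F\in\mathcal F(R)$ with $|R|=k$, and suppose that $d(F,T)>\varepsilon$. Then there is some $i\in R\setminus T$, and $|\mathbb E[YW]|>2\varepsilon$.

Any proper subset of the signs attached to one $k$-set is uniform and independent of $W$ and of all the $\eta$'s. Hence
$$\mathbb E[W\mid X_R]=\pi_R/2,\qquad\mathbb E[\pi_R\mid W,X_{[M]\setminus i}]=W/2.$$
By the second identity, $Y(\pi_R-W/2)$ has mean zero under every rule in $\mathcal F([M]\setminus\{i\})$. By the first, its mean under $F$ is $\frac32\mathbb E[YW]$, which exceeds $3\varepsilon$ in absolute value.

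This statistic lies in $[-3/2,3/2]$, and the law of $W$ given $(X,Y)$ does not depend on the rule. So $PF$ is at total variation distance more than $\varepsilon$ from every such null. Pinsker's inequality gives $\gamma(\varepsilon)\ge2\varepsilon^2$.

**The query bound.** The rule $F_R$ that outputs $\pi_R$ has score $3/4$. Coverage therefore requires a nonempty output with probability at least $1/2$.

Reveal $W$ to the auditor. Let $Q$ be the law of $N$ samples in which $Y=W\eta'$, where $\eta'$ is a fresh sign with mean $1/2$ and mass function $\nu$. The density of the sample under $F_R$ with respect to $Q$ is
$$\prod_t\frac{\mathbf 1\{\eta_R^{(t)}=\eta'^{(t)}\}}{\nu(\eta'^{(t)})}.$$
Given the signs $\eta'$, these densities are independent across $R$ and have mean one. Each has second moment $2^N$ under $Q$. So a uniform mixture over at least $\binom{M-1}k$ sets has $\chi^2$-divergence at most $2^N/\binom{M-1}k$ from $Q$.

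Suppose that $2^N\le\binom{M-1}k/(8M)^2$. Then every such mixture is within $1/(16M)$ of $Q$ in total variation. Mixing over the sets that avoid $i$ gives $Q(i\in\hat{\mathcal M})\le5/(16M)$, and hence $Q(\hat{\mathcal M}\ne\emptyset)\le5/16$. Mixing over all sets gives $Q(\hat{\mathcal M}\ne\emptyset)\ge7/16$, a contradiction. ∎

### C.4 Proofs of Theorem 3.4 and Corollary 3.5

Write $\langle F,h\rangle=\mathbb E_P\sum_yF(y\mid X)h(X,y)$. The transition operator of a $T$-step is
$$\Gamma=\frac1M\Big(|T|\,\mathrm{Id}+\sum_{i\notin T}\Pi_{C_i}\Big).$$
It is self-adjoint and maps rules to rules. The statistic indexed by $(i,u,m)$ has mean
$$\theta(i,u,m)=\langle F,(\mathrm{Id}-\Pi_{C_i})\Gamma^mu\rangle.$$

There are at most $M$ rounds. Each uses fresh data and at most $M\bar m|\mathcal U|$ averages of variables in $[-1,1]$. By Hoeffding's inequality, every average is within less than $\varepsilon/(4\bar m)$ of its mean, except with probability $\min(\alpha,\beta)$. We work on this event.

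**Soundness.** If $i\notin\mathcal M^*(S)$, then $\Pi_{C_i}F=F$. So $\theta(i,u,m)=0$, and $i$ is never added.

**Coverage.** Suppose that $d(F,T)>\varepsilon$ for the current $T$. We show that the algorithm does not stop.

Let $\mathrm{Ent}(G)\in[0,\log q]$ be the conditional entropy of $Y$ given $X$ under $PG$. It is concave in $G$, and $J_1(A,G)=\mathrm{Ent}(\Pi_AG)-\mathrm{Ent}(G)$. Hence
$$\mathrm{Ent}(\Gamma G)-\mathrm{Ent}(G)\ge\frac1M\sum_{i\notin T}J_1(C_i,G).$$
Sum this over $G=\Gamma^jF$ for $0\le j<\bar m$. The left side telescopes to at most $\log q$, so some $j<\bar m$ satisfies
$$\sum_{i\notin T}J_1(C_i,\Gamma^jF)\le\frac{M\log q}{\bar m}<\gamma(\varepsilon/2).$$

Since $k=M$, Definition 2.4 applies to $\Gamma^jF$ and gives $d(\Gamma^jF,T)\le\varepsilon/2$. So some test has $|u(F)-u(\Gamma^jF)|>\varepsilon/2$. On the other hand,
$$u(F)-u(\Gamma^jF)=\sum_{m<j}\langle F,(\mathrm{Id}-\Gamma)\Gamma^mu\rangle=\frac1M\sum_{m<j}\sum_{i\notin T}\theta(i,u,m).$$
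Thus some $|\theta(i,u,m)|$ exceeds $\varepsilon/(2\bar m)$, and the algorithm adds a candidate. The bounds on queries and time follow from the description of the algorithm.

**The corollary.** The lower bound in Theorem 3.2(a), with $s'=2$, gives $\gamma_2(\varepsilon/4)\ge\log(2M)/N$. Lemma C.1 with $\tau=\varepsilon/4$ then gives
$$\gamma(\varepsilon/2)\ge\frac{\varepsilon\log(2M)}{8qN}\ge\frac\varepsilon{12qN}.$$
Now apply Theorem 3.4. ∎

### C.5 Proof of Theorem 4.1

Write $\|\cdot\|$ for the $L^2$ norm of vector-valued random variables.

**Lemma C.2.** Under the assumptions of Theorem 4.1, let $T\subseteq S$ with $|S|\le k$, and put $\kappa=2B(1+k/a)$. Every square-integrable $h(W,X_S)$ satisfies
$$\|h-\mathbb E[h\mid X_T]\|^2\le\kappa\Big(\|h-\mathbb E[h\mid X_S]\|^2+\|h-\mathbb E[h\mid W,X_T]\|^2\Big).$$

*Proof.* Condition on $X_T$, and first suppose that $W$ is Dirichlet. Its conditional law is then Dirichlet with mass $a'=a+|T|$. Put $n=|S\setminus T|$.

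We compute the maximal correlation $r$ between $W$ and $X_{S\setminus T}$, following Diaconis et al. (2008). Consider the self-adjoint operator $p\mapsto\mathbb E\big[\mathbb E[p(W)\mid X_S]\mid W,X_T\big]$. By the Dirichlet and multinomial moment formulas, it multiplies each monomial of degree $j$ by
$$\frac{n(n-1)\cdots(n-j+1)}{(a'+n)(a'+n+1)\cdots(a'+n+j-1)},$$
up to terms of lower degree. Polynomials are dense, so these numbers are its eigenvalues. Therefore $r^2\le n/(a'+n)\le k/(a+k)$.

Take $h$ centered, and let $h_1,h_2$ be its conditional expectations given $W$ and given $X_{S\setminus T}$. Then
$$\|h_1\|^2+\|h_2\|^2=\mathbb E\langle h,h_1+h_2\rangle\le\|h\|\sqrt{(1+r)(\|h_1\|^2+\|h_2\|^2)}.$$
It follows that $\|h-h_1\|^2+\|h-h_2\|^2\ge(1-r)\|h\|^2$. Moreover, $1/(1-r)\le2/(1-r^2)\le2(1+k/a)$.

For general $W$, each of the three terms in the lemma is an infimum of integrals of nonnegative functions. Changing the measure by a density whose supremum is at most $B$ times its infimum therefore costs a factor of at most $B$. This is the argument of Holley and Stroock (1987). Averaging over $X_T$ finishes the proof. ∎

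Soundness in Theorem 4.1 follows from Theorem 3.1(a). For coverage, let $F\in\mathcal F(S)$ with $|S|\le k$, and put $L'=\log(12M/(\alpha\beta))$. Fix the output of the algorithm. Let $V(x)=\big(\sqrt{\hat F(y\mid x)}\big)_y$, which is a unit vector, and put $v_A=\|V-\Pi_AV\|^2$.

For any $G\in\mathcal F([M]\setminus A)$,
$$v_A\le\|V-\sqrt G\|^2=2\Big(1-\mathbb E_P\sum_y\sqrt{\hat FG}\Big)\le D_{1/2}(P\hat F\|PG).$$
So $v_A\le J_{1/2}(A,\hat F)$.

With probability at least $1-\alpha$, Theorem 3.1(b) holds at level $\alpha/2$ and also $E_{S^c}\le2/\alpha$. The weights satisfy $w_{\{i\}}=M^{-2}$ and $w_{S^c}\ge M^{-k-1}$. Inequality (2) then gives
$$v_{\{i\}}\le\frac{4L'}N\quad(i\notin\hat{\mathcal M}),\qquad v_{S^c}\le\frac{6kL'}N.$$
If $S=[M]$, the second bound is trivial.

Put $T=\hat{\mathcal M}\cap S$ and $h=\mathbb E[V\mid W,X_S]$. Conditional Jensen gives $\|h-\mathbb E[h\mid X_S]\|^2\le v_{S^c}$.

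Given $W$, the traces are independent. So for $i\in S$, the variable $\mathbb E[\Pi_{\{i\}}V\mid W,X_S]$ does not depend on $X_i$. Its squared distance from $h$ is at most $v_{\{i\}}$. The Efron–Stein inequality, applied given $(W,X_T)$, yields
$$\|h-\mathbb E[h\mid W,X_T]\|^2\le\sum_{i\in S\setminus T}v_{\{i\}}\le\frac{4kL'}N.$$

By orthogonality, conditional Jensen, Lemma C.2 and $\kappa\ge2$,
$$\|V-\mathbb E[V\mid X_T]\|^2\le v_{S^c}+\|h-\mathbb E[h\mid X_T]\|^2\le\frac{13\kappa kL'}N.$$

Let $G=\mathbb E[\hat F\mid X_T]$, which belongs to $\mathcal F(\hat{\mathcal M})$. Let $X'$ be an independent copy of $X$ given $X_T$. By Cauchy–Schwarz, the total variation distance between $\hat F(\cdot\mid x)$ and $\hat F(\cdot\mid x')$ is at most $|V(x)-V(x')|$. So for every test,
$$|u(\hat F)-u(G)|\le\mathbb E|V(X)-V(X')|\le\sqrt{26\kappa kL'/N}\le\varepsilon/2.$$
By (1), $|u(F)-u(\hat F)|\le\varepsilon/2$ as well. Hence $d(F,\hat{\mathcal M})\le\varepsilon$. ∎

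### C.6 Proof of Proposition 4.2

Fix $S$ of size $k$. Suppose that $F\in\mathcal F(S)$ has $d(F,\emptyset)>\varepsilon$. Suppose also that for each $i\in S$ there is a rule $G_i\in\mathcal F(S\setminus\{i\})$ with $\chi^2(PF\|PG_i)\le\delta$.

Under $F$, the output is nonempty with probability at least $1/2$, and it contains a non-source with probability at most $1/4$. So some $i\in S$ is included with probability at least $1/(4k)$. Cauchy–Schwarz gives $(4k)^{-2}\le\beta(1+\delta)^N$, and therefore
$$N\ge\frac1\delta\log\frac1{16k^2\beta}.$$

In both pools,
$$u(F)=\tfrac12+2\,\mathbb E\big[(W-\tfrac12)(F(1\mid X)-\tfrac12)\big],$$
so constant rules have score $1/2$.

**(a)** Take $F(1\mid x)=\frac12+\frac{7\varepsilon}k\sum_{i\in S}(x_i-\frac12)$. Its score is $\frac12+\frac{7\varepsilon}6$. Obtain $G_i$ by deleting the $i$-th term. All probabilities lie in $[1/4,3/4]$, so the divergence is at most
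$$\frac{16}3\Big(\frac{7\varepsilon}{2k}\Big)^2\le\frac{66\,\varepsilon^2}{k^2}.$$

**(b)** Take $p<1/2$ and $F(1\mid x)=\frac14+\frac12\mathrm{Maj}(x_S)$. The majority equals the more likely answer with probability at least $1-p$. Hence
$$u(F)-\tfrac12\ge\frac{(1-2p)^2}4=\frac1{12}>\varepsilon.$$
Obtain $G_i$ by replacing $x_i$ with $0$. The two rules differ only when the other $k-1$ sources tie. This has probability at most $(4p(1-p))^{(k-1)/2}=(2/3)^{(k-1)/2}$. When the rules differ, the conditional $\chi^2$-divergence is $4/3$. So we may take $\delta=\frac43(2/3)^{(k-1)/2}$. ∎
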